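# THE EXPONENTS FOR WHICH $\ell_p$ REGULARIZATION CONVERGES AT A HÖLDER RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a linear equation and a solution, and let the exponent $p\in(1,2]$ of the $\ell_p$ penalty in Tikhonov regularization vary. We ask for which $p$ the error can be bounded by a power of the noise level. The operator is assumed to be bounded from $\ell_2$ into a Hilbert space and the solution to be summable; weights bounded away from zero are allowed. We show that these exponents form an interval $(1,p^*)$, possibly empty, together with an $F_\sigma$ set of logarithmic capacity zero. The exponents satisfying the usual source condition can form any $F_\sigma$ set, but if that set has positive capacity, then every $p$ has a Hölder rate. We characterize the possible pairs of sets completely. For any injective compact operator with singular values of exact order $m^{-s}$, $s>0$, each such pair occurs for a suitable orthonormal basis and solution.

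**Key words.** ill-posed problem, regularization, sparsity, source condition, logarithmic capacity

**AMS subject classifications.** 47A52, 65J20, 31A15

**1. Introduction.** We are concerned with the recovery of a solution $\bar u$ of a linear equation

$$Au=y \tag{1.1}$$

from data with $\|y^\delta-y\|\le\delta$, where $u$ is the coefficient sequence of a function in an orthonormal basis. The approximation $u^\delta_{\alpha,p}$ is the minimizer of

$$\frac12\|Au-y^\delta\|^2+\alpha f_p(u),\qquad f_p(u)=\sum_\lambda\omega_\lambda|u_\lambda|^p . \tag{1.2}$$

The exponent $p\in I:=(1,2]$ is chosen by the user.

For a fixed $p$, convergence rates are well understood. The source condition

$$f_p'(\bar u)=\{p\,\omega_\lambda\operatorname{sgn}(\bar u_\lambda)|\bar u_\lambda|^{p-1}\}_\lambda\in R(A^*) \tag{SC}$$

gives the rate $O(\delta^{1/2})$; see [2, 7, 12]. This improves to $O(\delta^{1/p})$ for sparse solutions under an injectivity assumption [5]. Ramlau and Resmerita [12] showed that (SC) is also necessary for convergence with a linear rate of the residual. Fractional source conditions are treated in [4], and converse results for slower rates in [1, 3, 10].

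Different exponents have been compared under assumptions that tie $\|Au\|$ or $R(A^*)$ to a weighted sequence space; see [12, Section 5] and [8, 10, 15]. In that situation (SC) is a statement about the decay of $\bar u$. For a general operator it also involves cancellations among the numbers $\operatorname{sgn}(\bar u_\lambda)|\bar u_\lambda|^{p-1}$, and these change with $p$. This suggests the following question, which we have not found in the literature: *if $A$ and $\bar u$ are fixed, what can the set of good exponents look like?*

Let $S\subset I$ be the set of exponents satisfying (SC). Let $H\subset I$ be the set of exponents for which some parameter choice gives an error $O(\delta^\kappa)$ with some $\kappa>0$. Call a set *polar* if it has logarithmic capacity zero. Such sets may be uncountable, but they have Hausdorff dimension zero. Suppose that the weights are bounded away from zero, that $A$ is bounded on $\ell_{2,\omega}$, and that $\bar u\in\ell_{1,\omega}$. We prove:

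- **(C1)** $S\subset H$, and both are $F_\sigma$ sets.
- **(C2)** $H=(1,p^*)\cup E$ for some $p^*\in[1,2]$ and some polar $F_\sigma$ set $E\subset I$.
- **(C3)** If $S$ is not polar, then $H=I$.

We also prove that there are no other restrictions. Given any injective compact operator with singular values of exact order $m^{-s}$, every pair satisfying (C1)–(C3) occurs, with unit weights, for some orthonormal basis and some summable solution.

Thus the rate $O(\delta^{1/2})$ can hold at every rational $p$ while no power rate holds at any irrational $p$. On the other hand, a power rate on an interval of exponents, however short, forces a power rate at all smaller exponents in $I$. It need not do so at larger ones, unless (SC) holds on that interval.

The proof treats $p$ as a complex variable, as in Thorin's proof of the interpolation theorem. The alternative between a polar set and a whole domain is known from the convergence sets of formal power series, studied by Lelong [6] and Sathaye [14]; see also [9, 11]. We borrow from that theory the use of subharmonic functions and of polynomials that are small on polar sets. The threshold $p^*$ is an additional feature, caused by the dependence of the underlying space on $p$.

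After fixing notation in Section 2, we characterize membership in $H$ by an inequality in Sections 3 and 4. Section 5 establishes (C2) and (C3), gives an explicit rate, and treats sparse solutions. Section 6 realizes all admissible pairs, and Section 7 applies the results to the convolution equation of [12].

**2. Notation and assumptions.** Let $\Lambda$ be countable and let $\omega_\lambda\ge\rho>0$ be weights independent of $p$. We write

$$\|u\|_p=\Big(\sum_\lambda\omega_\lambda|u_\lambda|^p\Big)^{1/p},\qquad \|u\|_\infty=\sup_\lambda|u_\lambda| ,$$

so that $\|\cdot\|_p$ is the norm of $\ell_{p,\omega}$. The lower bound on the weights gives

$$\|u\|_p\le\rho^{1/p-1/r}\|u\|_r,\qquad 1\le r\le p\le\infty. \tag{2.1}$$

Throughout, $Y$ is a real Hilbert space and

$$A:\ell_{2,\omega}\to Y\ \text{ is linear and bounded},\qquad 0\ne\bar u\in\ell_{1,\omega},\qquad y=A\bar u. \tag{2.2}$$

Injectivity is not assumed. For each $p\in I$, the functional (1.2) has a unique minimizer in $\ell_{p,\omega}$. The set $H$ consists of those $p\in I$ for which there is $\kappa>0$ with

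$$\sup_{\|y^\delta-y\|\le\delta}\ \inf_{\alpha>0}\ \|u^\delta_{\alpha,p}-\bar u\|_p=O(\delta^\kappa),\qquad\delta\to0. \tag{2.3}$$

Hence $p\notin H$ excludes a power bound on the worst-case error for every parameter choice, a priori or a posteriori.

For $\theta\in(0,1]$ we use the condition

$$|\langle f_p'(\bar u),h\rangle|\le C\|h\|_p^{1-\theta}\|Ah\|^\theta\qquad\text{for all }h\in\ell_{p,\omega}, \tag{2.4}$$

and call it (SC$_\theta$). It is the $\ell_p$ version of the homogeneous variational inequality of [1]. By density, it suffices to check it on the space $c_{00}$ of finitely supported sequences. It remains valid if $\theta$ is decreased. By the Riesz representation theorem, (SC$_1$) is equivalent to (SC).

The letters $c,C$ denote positive constants that may depend on $p$ and on the problem. We write $a_m\asymp b_m$ if $cb_m\le a_m\le Cb_m$.

We need the following facts from potential theory; see [13, Sections 3.2, 3.5, 5.3 and 5.5].

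- **(P1)** Countable unions of Borel polar sets are polar, and so are Lipschitz images of compact polar sets. A nondegenerate interval is not polar.
- **(P2)** If $U\not\equiv-\infty$ is subharmonic on a domain, then $\{U=-\infty\}$ is polar.
- **(P3)** Let $L\neq\emptyset$ be compact and polar, and let $\eta>0$. For all large $n$ there is a monic polynomial $T$ of degree $n$, with all zeros in $L$, such that $|T|\le\eta^n$ on $L$. (One may take Fekete polynomials if $L$ is infinite.)

**3. Error estimation.** The estimates of this section are standard in kind; compare [4, 12]. We prove them in the form needed later. Put

$$D(e)=f_p(\bar u+e)-f_p(\bar u)-\langle f_p'(\bar u),e\rangle .$$

LEMMA 3.1. *For $p\in I$ and $e\in\ell_{p,\omega}$,*

$$\frac{p(p-1)}2\,(\|\bar u\|_p+\|e\|_p)^{p-2}\,\|e\|_p^2\le D(e)\le2\|e\|_p^p .$$

*Proof.* Let $\phi(t)=|t|^p$. Integration of $|\phi'(a+t)-\phi'(a)|\le2p|t|^{p-1}$ gives the upper bound. Between $a$ and $a+b$ we have $\phi''\ge p(p-1)(|a|+|b|)^{p-2}$ almost everywhere. Therefore

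$$D(e)\ge\frac{p(p-1)}2\,\Sigma,\qquad \Sigma=\sum_{e_\lambda\ne0}\omega_\lambda e_\lambda^2(|\bar u_\lambda|+|e_\lambda|)^{p-2}.$$

Hölder's inequality gives $\|e\|_p^2\le\Sigma\,(\|\bar u\|_p+\|e\|_p)^{2-p}$. ∎

PROPOSITION 3.2. *If (SC$_\theta$) holds at $p\in I$, then*

$$\|u^\delta_{\alpha,p}-\bar u\|_p\le C\Big(\frac\delta{\sqrt\alpha}+\alpha^{\theta/2}\Big)\qquad\text{for }\alpha\ge\delta^2 .$$

*In particular, $\alpha=\delta$ gives the rate $O(\delta^{\theta/2})$, and $\alpha=\delta^{2/(1+\theta)}$ gives $O(\delta^{\theta/(1+\theta)})$.*

*Proof.* Let $e=u^\delta_{\alpha,p}-\bar u$. Comparing the values of (1.2) at the minimizer and at $\bar u$, we obtain $f_p(\bar u+e)\le f_p(\bar u)+1/2$ and

$$\frac14\|Ae\|^2+\alpha D(e)\le\delta^2+\alpha|\langle f_p'(\bar u),e\rangle| .$$

The first inequality bounds $\|e\|_p$, so Lemma 3.1 gives $D(e)\ge c\|e\|_p^2$. Set $R^2=\|Ae\|^2+\alpha\|e\|_p^2$. The second inequality and (2.4) yield

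$$cR^2\le\delta^2+C\alpha^{(1+\theta)/2}R .$$

Thus $R\le C(\delta+\alpha^{(1+\theta)/2})$, and the claim follows from $\|e\|_p\le R/\sqrt\alpha$. ∎

**4. Converse results.** We next show that a power rate implies (2.4), even if it is known only in the supremum norm and for the best possible parameter. For converse theorems with other error measures, see [3, 10].

PROPOSITION 4.1. *Let $p\in I$. If (2.3) holds for some $\kappa>0$ with $\|\cdot\|_\infty$ in place of $\|\cdot\|_p$, then (SC$_\theta$) holds at $p$ for some $\theta>0$.*

*Proof.* We may assume that $\kappa\le1$ and that the error is at most $C\delta^\kappa$ for $0<\delta\le\delta_0\le1$. Let $\|h\|_p=1$. If $\|Ah\|\ge\delta_0$, inequality (2.4) holds with a constant independent of $h$.

Otherwise, choose $\|Ah\|<\delta\le\delta_0$ and $0<t\le1$, and take the admissible data $y^\delta=A(\bar u-th)$. For every $\alpha$, the minimizer $u=\bar u+e$ satisfies $f_p(u)\le f_p(\bar u-th)$. In particular, $\|e\|_p\le2\|\bar u\|_p+1$. Lemma 3.1 and convexity give

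$$t\langle f_p'(\bar u),h\rangle-2t^p\le f_p(\bar u)-f_p(\bar u-th)\le f_p(\bar u)-f_p(u)\le|\langle f_p'(\bar u),e\rangle| .$$

Since $p(2-p)+(p-1)^2=1$, Hölder's inequality bounds the last term by

$$p\,\|\bar u\|_1^{p-1}\,\|e\|_p^{p(2-p)}\,\|e\|_\infty^{(p-1)^2}.$$

Taking the infimum over $\alpha$, we get

$$t\langle f_p'(\bar u),h\rangle\le2t^p+C\delta^\gamma,\qquad \gamma=\kappa(p-1)^2 .$$

The choice $t=\delta^{\gamma/p}$ gives $\langle f_p'(\bar u),h\rangle\le C\delta^\theta$ with $\theta=\gamma(p-1)/p$. Now let $\delta$ decrease to $\|Ah\|$, and apply the same argument to $-h$. ∎

COROLLARY 4.2. *An exponent $p\in I$ belongs to $H$ if and only if (SC$_\theta$) holds at $p$ for some $\theta>0$. Moreover:*

*i) Condition (C1) holds.*

*ii) The sets $S$ and $H$ do not change if $A$ is replaced by an operator $A'$ with $\|A'h\|\asymp\|Ah\|$.*

*iii) For a direct sum $(A_1\oplus A_2,\bar u^1\oplus\bar u^2)$ of two problems, $S=S_1\cap S_2$ and $H=H_1\cap H_2$.*

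*Proof.* The equivalence follows from Propositions 3.2 and 4.1 and from (2.1). It implies ii) and $S\subset H$.

For fixed $h\in c_{00}$, both sides of (2.4) are continuous in $p$. Hence the set of $p\in[1+1/n,2]$ satisfying (2.4) with $C=n$ and $\theta=1/m$ is compact. The union of these sets over $n$ and $m$ is $H$, and the union over $n$ with $m=1$ is $S$. This proves i).

For iii), one inclusion follows by testing (2.4) on each summand. The other follows by adding the two inequalities with a common $\theta$. ∎

The same propositions show that $H$ is unchanged if we prescribe $\alpha=\delta$ in (2.3). It is also unchanged if the error is measured in $\|\cdot\|_2$ or $\|\cdot\|_\infty$ for all $p$. The effects below are therefore not due to the way the error is measured.

**5. Dependence of the source condition on the exponent.** For $h\in c_{00}$ define the entire function

$$G_h(z)=\sum_{\bar u_\lambda\ne0}\omega_\lambda\operatorname{sgn}(\bar u_\lambda)\Big(\frac{|\bar u_\lambda|}{\|\bar u\|_\infty}\Big)^{z-1}h_\lambda .$$

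Since $\langle f_p'(\bar u),h\rangle=p\|\bar u\|_\infty^{p-1}G_h(p)$, condition (2.4) is a bound on $G_h(p)$. We first vary $z$ while keeping the norm of $h$ fixed.

LEMMA 5.1. *Let $r\in I$, let $t>0$ satisfy $\sum_\lambda\omega_\lambda|\bar u_\lambda|^t<\infty$, and put*

$$\Pi=\{z\in\mathbb C:\ \operatorname{Re}z>1+t(1-1/r)\}.$$

*There is $M>0$ such that*

$$|G_h(z)|\le M\|h\|_r\qquad(z\in\Pi,\ h\in c_{00}). \tag{5.1}$$

*Let $P$ be the set of $z\in\Pi$ for which there are $C>0$ and $\theta\in(0,1]$, depending on $z$, with*

$$|G_h(z)|\le C\|h\|_r^{1-\theta}\|Ah\|^\theta\qquad(h\in c_{00}). \tag{5.2}$$

*Then either $P=\Pi$ or $P$ is polar.*

*Proof.* Let $q=r/(r-1)$. For $z\in\Pi$ we have $q(\operatorname{Re}z-1)>t$. Hölder's inequality therefore gives (5.1) with $M^q=\sum_\lambda\omega_\lambda(|\bar u_\lambda|/\|\bar u\|_\infty)^t$.

Suppose that $z_0\in\Pi\setminus P$. For each $j\ge1$ there is $h_j\in c_{00}$ with

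$$\|h_j\|_r=1,\qquad |G_{h_j}(z_0)|>\mathrm e\,M\,\|Ah_j\|^{2^{-j}} .$$

Put $a_j=1+\log(M/|G_{h_j}(z_0)|)$. Then $1\le a_j<\infty$ and $\|Ah_j\|<\exp(-2^ja_j)$. Consider

$$U(z)=\sum_{j\ge1}\frac1{2^ja_j}\log\frac{|G_{h_j}(z)|}M,\qquad z\in\Pi .$$

All terms are subharmonic and nonpositive, and $U(z_0)\ge-1$. Hence $U$ is subharmonic and not identically $-\infty$.

If $z\in P$, then (5.2) bounds the $j$-th term from above by $2^{-j}|\log(C/M)|-\theta$. Thus $U=-\infty$ on $P$, and $P$ is polar by (P2). ∎

THEOREM 5.2. *Assume (2.2).*

*i) If $r\in I\setminus H$, then $H\cap[r,2]$ is polar.*

*ii) If $S$ is not polar, then $H=I$.*

*Consequently, the pair $(S,H)$ satisfies (C1)–(C3).*

*Proof.* i) Apply Lemma 5.1 with $t=1$. Since $2-1/r<r$, the half-plane $\Pi$ contains $[r,2]$. By Corollary 4.2, $r\notin P$, so $P$ is polar. If $p\in H\cap[r,2]$, then (2.4) and (2.1) show that $p\in P$.

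ii) Choose $a_n\in S$ with $a_n\to\inf S$. The sets $S\cap(a_n,2]$ cover $S$ except for at most one point. By (P1), there is $a\in S$ such that $S\cap(a,2]$ is not polar. Condition (SC) at $a$ implies $|G_h(a)|\le C\|Ah\|\le C\|h\|_2$. By duality,

$$\sum_\lambda\omega_\lambda|\bar u_\lambda|^{2(a-1)}<\infty. \tag{5.3}$$

Let $r\in I$ be arbitrary, and apply Lemma 5.1 with $t=\min\{1,2(a-1)\}$. The number $1+t(1-1/r)$ is at most $a$ and is less than $r$. Hence $P$ contains the nonpolar set $S\cap(a,2]$, so $P=\Pi$. In particular $r\in P$, which means $r\in H$.

It remains to deduce (C2). If $H=I$, take $p^*=2$ and $E=\{2\}$. Otherwise put $p^*=\inf(I\setminus H)$ and $E=H\cap[p^*,2]$. Choose $r_n\in I\setminus H$ with $r_n\to p^*$. Then $E\subset\{p^*\}\cup\bigcup_n(H\cap[r_n,2])$, which is polar by i) and (P1). ∎

When $S$ contains an interval, the rate in ii) can be made explicit.

PROPOSITION 5.3. *Suppose that $[a,b]\subset S$ with $a<b$, and let $p\in(1,2)\setminus[a,b]$. Let $0<t\le\min\{1,2(a-1)\}$ satisfy $\sum_\lambda\omega_\lambda|\bar u_\lambda|^t<\infty$; by (5.3), the upper endpoint is always admissible. Put*

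$$x_0=1+t\Big(1-\frac1p\Big),\qquad k=\frac{a-x_0}{b-x_0},\qquad \tau=\min\Big\{\frac{p-x_0}{a-x_0},\frac{b-x_0}{p-x_0}\Big\},$$

$$J(\zeta)=\int_0^\zeta\frac{dv}{\sqrt{(1-v^2)(1-k^2v^2)}} .$$

*Then, for every $0<\theta<J(\tau)/J(1)$, the choice $\alpha=\delta^{2/(1+\theta)}$ gives $\|u^\delta_{\alpha,p}-\bar u\|_p=O(\delta^{\theta/(1+\theta)})$.*

*Proof.* Note that $x_0<\min\{a,p\}$, and let $\Pi=\{\operatorname{Re}z>x_0\}$. The Schwarz–Christoffel map $z\mapsto J((z-x_0)/(a-x_0))$ takes the upper half of $\Pi$ onto a rectangle. Its real part is $0$ on $\operatorname{Re}z=x_0$ and $J(1)$ on $[a,b]$. Its imaginary part is constant on each of $(x_0,a)$ and $(b,\infty)$.

By reflection, the real part divided by $J(1)$ is the harmonic measure of $[a,b]$ in $\Pi\setminus[a,b]$. Let $\mu$ be the harmonic measure of this domain at $p$. Then $\mu([a,b])=J(\tau)/J(1)$, where for $p>b$ we use the substitution $v\mapsto1/(kv)$.

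The compact sets

$$K_n=\{x\in[a,b]:\ |G_h(x)|\le n\|Ah\|\text{ for all }h\in c_{00}\}$$

increase to $[a,b]$. Hence $\mu(K_n)>\theta$ for some $n$. By (5.1) with $r=p$ and the two-constants theorem [13, Section 4.3],

$$|G_h(p)|\le(n\|Ah\|)^{\mu(K_n)}(M\|h\|_p)^{1-\mu(K_n)} .$$

Thus (SC$_\theta$) holds, and Proposition 3.2 applies. ∎

We do not claim that this exponent is optimal. For sparse solutions, the exceptional sets in Theorem 5.2 are finite.

PROPOSITION 5.4. *Let $\bar u$ be finitely supported, and suppose that its nonzero entries have exactly $n$ distinct absolute values. Then $S=I$ or $\#S\le n-1$. If $r\in I\setminus H$, then $\#(H\cap[r,2])\le n-1$.*

*Proof.* All functions $G_h$ lie in the span of $n$ fixed real exponentials. By Rolle's theorem, a nonzero element of this span has at most $n-1$ real zeros. Hence evaluations at distinct real points $p_1,\dots,p_n$ form a basis of its dual space. For each $r$ there are therefore numbers $\beta_l$, independent of $h$, with

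$$G_h(r)=\sum_{l=1}^n\beta_lG_h(p_l).$$

If all $p_l$ lie in $S$, this gives $r\in S$. If all $p_l$ lie in $H\cap[r,2]$, it gives $r\in H$, by (2.1) and (2.4) with a common $\theta$. ∎

EXAMPLE 5.5. *The bound $n-1$ is attained.* Let $\omega\equiv1$ and $\bar u=(m_1,\dots,m_n,0,\dots)$ with distinct $m_i>0$. Fix distinct $p_1,\dots,p_{n-1}\in I$, and let $v\in\mathbb R^n$ be a unit vector orthogonal to all $f_{p_l}'(\bar u)$. Writing $h'=(h_1,\dots,h_n)$, define

$$Ah=\Big(h'-\langle h',v\rangle v,\quad \langle h',v\rangle-\sum_{j>n}\frac{h_j}j,\quad \{2^{-j}h_j\}_{j>n}\Big).$$

This operator is compact and injective. Its first component shows that each $p_l$ belongs to $S$.

For any other $p$, the count of zeros above gives $\langle f_p'(\bar u),v\rangle\ne0$. Let $e_j$ be the $j$-th unit vector, $j>n$. The vectors $h=v+je_j$ satisfy $\|h\|_p\le n+j$ and $\|Ah\|=j2^{-j}$, so they violate (2.4) for every $\theta>0$. Hence $S=H=\{p_1,\dots,p_{n-1}\}$. For instance, a solution with two nonzero coefficients can have a Hölder rate at $p=3/2$ and at no other exponent in $I$.

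**6. Operators with prescribed sets of exponents.** In this section $\omega\equiv1$, and $s>0$ is fixed. We call $(A,\bar u)$ a *model problem* if $0\neq\bar u\in\ell_1$ and $A$ is an injective compact operator on $\ell_2$ whose singular values satisfy $s_m(A)\asymp m^{-s}$. The last condition says that the number of singular values above $\tau$ is of exact order $\tau^{-1/s}$ as $\tau\to0$. A direct sum of two model problems is therefore a model problem.

**6.1. A block construction.** Take $\Lambda=\mathbb N$ and $\bar u_k=2^{-k}$. With the new variable $x=2^{1-p}\in[1/2,1)$, we have

$$f_p'(\bar u)=p\,\xi,\qquad \xi=\{x^k\}_{k\ge1}.$$

Testing $\xi$ against a finitely supported vector thus amounts to evaluating a polynomial at $x$.

LEMMA 6.1. *Partition $\mathbb N$ into consecutive finite intervals $B_j$ with at least two elements each. Let $Q_j(x)=\sum_{k\in B_j}c_{j,k}x^k$ be real polynomials whose coefficient vectors satisfy $\|c_j\|_2=1$, and let $0<\sigma_j\le4^{-j}$. There is a model problem $(A,\bar u)$ with the following properties.*

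*i) $p\in S$ if and only if $\sum_jQ_j(x)^2/\sigma_j^2<\infty$.*

*ii) If $\sum_jQ_j(x)^2/\sigma_j<\infty$, then $p\in H$.*

*iii) If infinitely many $j$ satisfy both $|Q_j(x)|\ge\sigma_j^{1/j}$ and $\#B_j\le\sigma_j^{-1/j}$, then $p\notin H$.*

*Proof.* We complete $c_j$ to an orthonormal basis of $\mathbb R^{B_j}$ as follows. Let $N=\max B_j$. For $k=N-1,N-2,\dots,\min B_j$, choose a unit vector supported in $\{k,\dots,N\}$ that is orthogonal to $c_j$ and to the vectors already chosen. This is possible because we impose $N-k$ linear conditions in dimension $N-k+1$.

List the added vectors from all blocks, by increasing $k$, as $d_1,d_2,\dots$. Then $d_i$ is supported in $\{k\ge i\}$. Define the positive operator $A$ by

$$Ac_j=\sigma_jc_j,\qquad Ad_i=i^{-s}d_i .$$

Only $O(\log(1/\tau))$ of the $\sigma_j$ exceed $\tau$, so this is a model problem. Since $\langle\xi,d_i\rangle^2\le x^{2i}/(1-x^2)$, Picard's criterion gives, for $\gamma>0$,

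$$\xi\in R(A^\gamma)\iff\sum_jQ_j(x)^2\sigma_j^{-2\gamma}<\infty .$$

Taking $\gamma=1$ proves i). In case ii) we have $\xi=A^{1/2}v$ with $v\in\ell_2$. Then $|\langle\xi,h\rangle|\le\|v\|_2\|h\|_2^{1/2}\|Ah\|^{1/2}$, which implies (SC$_{1/2}$).

In case iii), note that $\|c_j\|_p\le\#B_j$. Inequality (2.4) with $h=c_j$ would give $1\le C\sigma_j^{\theta-2/j}$ for infinitely many $j$. This is impossible because $\sigma_j\to0$. ∎

The next proof starts from the classical description of an $F_\sigma$ set as the set of convergence of a series of nonnegative continuous functions.

PROPOSITION 6.2. *For every $F_\sigma$ set $S_0\subset I$ there is a model problem with $S=S_0$ and $H=I$.*

*Proof.* Write $\{0\}\cup\{2^{1-p}:p\in S_0\}$ as an increasing union of nonempty compact sets $K_m$. For $m,i\ge1$ put

$$\phi_{m,i}(x)=\min\{1,\,i\operatorname{dist}(x,K_m)\}-\min\{1,\,(i-1)\operatorname{dist}(x,K_m)\}.$$

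Then $\sum_{m,i}\phi_{m,i}(x)=\#\{m:x\notin K_m\}$. Enumerate the functions $\sqrt{\phi_{m,i}}$ as $g_1,g_2,\dots$. They are continuous, take values in $[0,1]$, and satisfy $\sum_jg_j(2^{1-p})^2<\infty$ exactly when $p\in S_0$.

Suppose that $B_1,\dots,B_{j-1}$ have been chosen, and let $N$ be the first unused index. By the Weierstrass theorem there is a nonzero polynomial $T$ with $|x^NT(x)-g_j(x)|\le2^{-j-1}$ on $[1/2,1]$. Choose $n>\max\{N+\deg T,\,2j\}$ and set

$$R_j(x)=x^NT(x)+2^nx^n(1-x)^n,\qquad B_j=\{N,\dots,2n\}.$$

The added term is at most $2^{-n}$, so $|R_j-g_j|\le2^{-j}$ on $[1/2,1]$. The coefficient of $x^n$ in $R_j$ is $2^n$. Hence the coefficient vector of $R_j$ has Euclidean norm $1/\sigma_j$ for some $\sigma_j\le4^{-j}$.

Apply Lemma 6.1 with $Q_j=\sigma_jR_j$. The series in i) is $\sum_jR_j(x)^2$, which converges exactly when $p\in S_0$. The series in ii) is $\sum_j\sigma_jR_j(x)^2$, which always converges. ∎

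PROPOSITION 6.3. *For every polar $F_\sigma$ set $E\subset I$ there is a model problem with $\bar u_k=2^{-k}$ and $S=H=E$.*

*Proof.* By (P1), the set $E'=\{2^{1-p}:p\in E\}$ is an increasing union of compact polar sets $C_m$, with $C_0=\emptyset$. These sets are nowhere dense in $\mathbb R$. Cut each component of $\mathbb R\setminus C_{m-1}$ into countably many compact intervals whose endpoints lie outside $C_m$. Intersecting these intervals with $C_m$ writes $C_m\setminus C_{m-1}$ as a countable disjoint union of compact sets. Hence

$$E'=\bigcup_{m\ge1}K_m$$

with pairwise disjoint, possibly empty, compact polar sets $K_m$.

Put $K_0=\{0\}$ and $L_j=K_0\cup\dots\cup K_j$. Choose $\varepsilon_j\in(0,1]$ decreasing to zero so that any two nonempty sets among $K_0,\dots,K_{j+1}$ are at distance at least $2\varepsilon_j$. We claim that

$$x\in[1/2,1)\setminus E'\quad\Longrightarrow\quad\operatorname{dist}(x,L_j)\ge\varepsilon_j\ \text{ for infinitely many }j. \tag{6.1}$$

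Otherwise, for all large $j$ there is $i(j)\le j$ with $\operatorname{dist}(x,K_{i(j)})<\varepsilon_j$. The sets $K_{i(j)}$ and $K_{i(j+1)}$ are then less than $2\varepsilon_j$ apart, so $i(j+1)=i(j)$. Thus $i(j)$ is eventually equal to some $i$. It follows that $x\in K_i$, a contradiction.

At step $j$, let $N$ be the first unused index. By (P3) there is a monic polynomial $T$ of degree $n\ge N$, with zeros in $L_j$, such that $|T|\le(\varepsilon_j/4)^{2jn}$ on $L_j$. Its zeros lie in $[0,1]$, so the Euclidean norm $\nu$ of its coefficient vector satisfies $1\le\nu\le2^n$. Set

$$B_j=\{N,\dots,N+n\},\qquad Q_j(x)=x^NT(x)/\nu,\qquad\sigma_j=(\varepsilon_j/4)^{jn},$$

and apply Lemma 6.1. On $L_j$ we have $|Q_j|\le\sigma_j^2$, so part i) gives $E\subset S$.

If $x\in[1/2,1)$ and $\operatorname{dist}(x,L_j)\ge\varepsilon_j$, then

$$|Q_j(x)|\ge2^{-N}\varepsilon_j^n2^{-n}\ge\sigma_j^{1/j}.$$

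Also $\#B_j=n+1\le4^n\le\sigma_j^{-1/j}$. By (6.1) and part iii), $H\subset E$. Since $S\subset H$, all three sets coincide. ∎

**6.2. The threshold.** To add an interval $(1,p^*)$ to $H$, we couple each coefficient to a sequence that belongs to $\ell_p$ only for $p\ge p^*$.

PROPOSITION 6.4. *Let $(A_0,\bar u^0)$ be a model problem with $\bar u^0_k=2^{-k}$ and with sets $S_0,H_0$. For every $p^*\in(1,2]$ there is a model problem with $S\supset S_0$ and $H=(1,p^*)\cup H_0$.*

*Proof.* The decreasing sequence $w_n=n^{-1/p^*}(1+\log n)^{-2}$ belongs to $\ell_{p^*}\subset\ell_2$. Let $\iota:\mathbb N^2\to\mathbb N$ be the enumeration by antidiagonals, so that $\iota(k,n)\le(2kn)^2$. On $\ell_2(\mathbb N)\oplus\ell_2(\mathbb N^2)$ define

$$A(h,g)=\big(A_0h,\ \{\iota(k,n)^{-s}(g_{k,n}-h_kw_n)\}_{k,n}\big),\qquad\bar u=(\bar u^0,0).$$

Then $A=(A_0\oplus\Delta)W$, where $\Delta$ is diagonal with singular values $m^{-s}$ and $W(h,g)=(h,g-h\otimes w)$ is an isomorphism. So $(A,\bar u)$ is a model problem.

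The functional $f_p'(\bar u)$ acts only on $h$, and $\|A_0h\|\le\|A(h,g)\|$. Hence $S_0\subset S$ and $H_0\subset H$.

Let $p\ge p^*$. Then $\|(h,h\otimes w)\|_p\le C\|h\|_p$ and $A(h,h\otimes w)=(A_0h,0)$. Testing (2.4) with these vectors shows that $p\in H$ implies $p\in H_0$.

Now let $1<p<p^*$ and fix $\beta\in(1/p^*,1/p)$, so that $w_N\ge cN^{-\beta}$. Let $\|(h,g)\|_p=1$ and $\varepsilon=\|A(h,g)\|\in(0,\|A\|]$. For all $k,N\in\mathbb N$, some $n\le N$ satisfies $|g_{k,n}|\le N^{-1/p}$. For this $n$,

$$cN^{-\beta}|h_k|\le w_n|h_k|\le N^{-1/p}+(2kN)^{2s}\varepsilon .$$

Choosing $N=\lceil\varepsilon^{-1/(2s+1/p)}\rceil$ gives

$$|h_k|\le Ck^{2s}\varepsilon^\theta,\qquad\theta=\frac{1/p-\beta}{2s+1/p}\in(0,1).$$

Therefore

$$|\langle f_p'(\bar u),(h,g)\rangle|\le C\varepsilon^\theta\sum_kk^{2s}2^{-k(p-1)}\le C\varepsilon^\theta .$$

This is (SC$_\theta$), so $p\in H$. ∎

We can now prove the converse of Theorem 5.2.

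THEOREM 6.5. *Let $\tilde A:X\to Y$ be an injective compact operator between real Hilbert spaces with $s_m(\tilde A)\asymp m^{-s}$ for some $s>0$. Let $(S_0,H_0)$ be a pair of subsets of $I$ satisfying (C1)–(C3). Then there are an orthonormal basis $\{\Phi_\lambda\}$ of $X$ and a sequence $\bar u\in\ell_1$ such that the operator $Au=\tilde A\sum_\lambda u_\lambda\Phi_\lambda$, with weights $\omega\equiv1$, has $S=S_0$ and $H=H_0$.*

*Proof.* We first construct a model problem with these sets. If $H_0=I$, Proposition 6.2 provides one.

Otherwise $S_0$ is polar by (C3). Write $H_0=(1,p^*)\cup E$ as in (C2). Apply Proposition 6.3 to the polar $F_\sigma$ set $E\cup S_0\subset H_0$, and then apply Proposition 6.4 if $p^*>1$. The resulting model problem has $S\supset S_0$ and $H=H_0$. Take its direct sum with the problem of Proposition 6.2 for $S_0$. By Corollary 4.2 iii), the sum has exactly the sets $S_0$ and $H_0$.

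Denote the model problem by $(A',\bar u)$. Both $A'$ and $\tilde A$ are injective and compact, so their right singular vectors form orthonormal bases. Let $V$ be the unitary map taking the $m$-th right singular vector of $A'$ to that of $\tilde A$. Since $s_m(A')\asymp s_m(\tilde A)$, we have $\|\tilde AVh\|\asymp\|A'h\|$. Put $\Phi_\lambda=Ve_\lambda$ and apply Corollary 4.2 ii). ∎

**7. Application to a convolution equation.** Let $\tilde A$ be the periodic convolution used in [12, Section 7], with kernel

$$\sum_{k\ge1}(-1)^kk^{-2}(\cos kt-\sin kt),$$

acting on the functions of mean zero in $L_2(-\pi,\pi)$. It is injective. Its singular values are $\sqrt2\,\pi k^{-2}$, each with multiplicity two, so Theorem 6.5 applies with $s=2$. We take unit weights.

In the trigonometric basis, $A^*A$ is diagonal. If the solution has coefficients $a_k,b_k$, then (SC) reads

$$\sum_kk^4\big(|a_k|^{2(p-1)}+|b_k|^{2(p-1)}\big)<\infty .$$

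Thus $p\in S$ implies $[p,2]\subset S$. This monotonicity depends on the basis, as Theorems 5.2 and 6.5 show.

COROLLARY 7.1. *For this convolution operator, each of the following occurs for some orthonormal basis and some solution with summable coefficients.*

*i) The rate $O(\delta^{1/2})$ holds for every rational $p\in I$, and no Hölder rate holds for any irrational $p\in I$.*

*ii) A Hölder rate holds for every $p\in(1,2)$, but not for $p=2$.*

*iii) The rate $O(\delta^{1/2})$ holds for $p=2$, and no Hölder rate holds for any $p\in(1,2)$.*

*iv) A Hölder rate holds exactly for $p\in(1,3/2)$.*

*There is no orthonormal basis and solution with summable coefficients for which a Hölder rate holds exactly for $p\in[3/2,2]$.*

*Proof.* Apply Theorem 6.5 to the pairs

$$(\mathbb Q\cap I,\ \mathbb Q\cap I),\qquad(\emptyset,\ (1,2)),\qquad(\{2\},\ \{2\}),\qquad(\emptyset,\ (1,3/2)),$$

and use Proposition 3.2 with $\theta=1$ for the rate on $S$. The last statement follows from Theorem 5.2 i), since $[3/2,2]$ is not polar. ∎

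The bases in Corollary 7.1 are constructed for the purpose. We do not determine which pairs $(S,H)$ occur for a prescribed basis, such as a given wavelet basis.
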